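# Termination of Self-Training with Candidate Labels for Local Parts

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithm of Li, Zhang and Chen for learning from candidate labels alternates between training a structured SVM and giving each instance its highest-scoring candidate. We determine exactly when this loop is guaranteed to stop: the label loss must be an ultrametric on the candidates, and each non-candidate must be equally far from all candidates. Otherwise the loop can have exponentially long cycles from every initialization, and deciding termination is PSPACE-complete. We prove such a dichotomy for every convex training loss with a mild monotonicity property. For the large-margin loss we also find, for every metric, the least penalty on label changes that guarantees termination.

**Keywords:** Structured Output Learning, Candidate Labels, Self-Training, Convergence

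## 1 Introduction

Weakly supervised predictors are often trained by guessing the missing labels, fitting a model to the guesses, and guessing again. Li, Zhang and Chen [6] arrive at such a loop for *Candidate Labels for Local Parts* (CLLP). They bound their objective by applying the triangle inequality at an anchor label, apply the concave-convex procedure (CCCP) to the bound, and iterate until convergence. However, they reset the anchor in each round, so successive rounds minimize different bounds. Does the loop stop?

It need not. Take one sentence with two tokens, tags $\pm$, Hamming loss, and candidates $\{++,-+\}$. Use a single feature with values $1,-1,4,-4$ on $++,-+,--,+-$, and set both cost parameters to 1. With current label $++$, training minimizes
$$\tfrac12w^2+\max(0,1-2w)+\max(0,\,2+3w,\,1-5w).$$
The minimizer is $w=-1/8$, which prefers $-+$. By symmetry, training on $-+$ gives $w=1/8$, which prefers $++$.

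This paper asks which losses and candidate sets allow such behavior, and how much damping removes it. Our contributions are the following.

1. For a broad class of convex losses, the loop always stops if and only if relabeling never increases the training loss, after a constant is added for each label. Otherwise it can simulate any Boolean circuit with feedback (Theorem 1). For example, self-training with unequally weighted cross-entropy always stops with two classes and can cycle with three.

2. For the CLLP loss, we charge $\tau$ times the label distance for changing a label. We give an explicit threshold $\tau^*\in[0,1]$ such that the loop always stops for $\tau\ge\tau^*$, and termination is PSPACE-complete for $\tau<\tau^*$ (Theorem 2). The ultrametric condition is the case $\tau^*=0$.

3. For the usual chain model with Hamming loss, the threshold is exactly 1 (Theorem 3). The undamped algorithm already simulates arbitrary circuits with two tags and sentences of at most three tokens.

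All proofs are in the supplementary material at the end.

## 2 Related Work

Convergence results for CCCP [19, 15] concern one fixed difference of convex functions. Latent structured SVMs [18] obtain such a function by requiring that the label loss not depend on the imputed variable. Lou and Hamprecht [7] apply CCCP to partial annotations, and Lu and Chow [8] follow up on CLLP with confidence-weighted candidates. In CLLP the margins do depend on the imputed label, and we study the effect of this dependence.

For self-training, Abney [1] and Haffari and Sarkar [3] exhibit objectives that variants of the Yarowsky algorithm decrease. Rodemann et al. [13] prove convergence under contraction conditions, and Takahashi [16] analyzes the iterates on Gaussian mixtures. These results give sufficient conditions or assume a data model. We know of no earlier necessary and sufficient condition on the loss. Metric conditions also arise for the Fisher consistency of structured SVMs [9], which is a different property.

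Roughgarden and Wang [14] show that computing the output of the $k$-means method is PSPACE-complete. That method always stops, whereas our question is termination itself. We use the standard simulation of space-bounded machines by threshold networks (see [10]).

We also borrow exact penalties [4], the equivalence between potentials and the absence of positive cycles [11], and the view of a potential as stored energy [17]. Our main technical work is the converse direction: any positive cycle, however weak, can drive an actual run of the algorithm.

## 3 Relabeling with Candidate Labels

### 3.1 The Procedure

Fix a finite label space $\mathcal Y$, a rational metric $\Delta_{ab}=\Delta(a,b)$, and a candidate set $Y\subseteq\mathcal Y$ with $|Y|\ge2$. A training set is a list of instances, possibly with repetitions, with rational feature vectors $\Psi_i(y)$. Each instance is *ambiguous*, with candidate set $Y$, or *labeled*, with a single candidate. The case $Y=\mathcal Y$ is semi-supervised learning.

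Weights $w$ give instance $i$ the score vector $f^i(w)=(\langle w,\Psi_i(y)\rangle)_{y\in\mathcal Y}$. Write $|t|_+=\max(t,0)$. For fixed rationals $C_1,C_2>0$, the *CLLP loss* with current label $a$ is
$$\ell_a(f)=C_1\max_{u\in Y}[\Delta_{au}+f_u-f_a]+C_2\Big|\max_{v\notin Y}[\Delta_{av}+f_v-f_a]\Big|_+ .\tag{1}$$
The second term is zero if $Y=\mathcal Y$. For a labeled instance, $Y$ is replaced by $\{a\}$.

For a fixed rational $\tau\ge0$, one *round* consists of
$$w\leftarrow\arg\min_w\ \tfrac12\|w\|^2+\sum_i\ell_{y_i}(f^i(w)),\tag{2}$$
$$y_i\leftarrow\arg\max_{u\in Y}\ [f^i_u(w)-\tau\Delta(y_i,u)]\quad\text{for each ambiguous }i.\tag{3}$$
Ties go to the current label if it is a maximizer, and otherwise follow a fixed order. The procedure *stops* when a round changes no label. TERMINATION is the problem of deciding whether it stops, given a training set and initial labels.

The choice $\tau=0$ is Algorithm 1 of [6], with the regularizer of their objective and exact training. The choice $\tau=1$ is their Equation (12) with the anchor left at the current label.

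### 3.2 Descent and Universality

The procedure has the *descent property* if there are constants $c_a$ such that
$$\ell_b(f)+c_b\le\ell_a(f)+c_a\quad\text{whenever }b\in\arg\max_{u\in Y}[f_u-\tau\Delta_{au}].$$

**Lemma 1.** *With the descent property, the procedure stops on every training set from every initialization.*

A *network* is a map $\Phi(\xi)=\operatorname{sign}(W\xi+\beta)$ on $\{\pm1\}^n$, where $W,\beta$ are integral and $|\beta_i|+\sum_j|W_{ij}|\in\{1,3\}$ for all $i$. Thus $|(W\xi+\beta)_i|\ge1$, and nodes can be AND, NOT or copy gates.

A training set *simulates* $\Phi$ if there is an injective encoding $\xi\mapsto\mathbf y(\xi)$ of states as labelings such that one round sends every labeling to an encoded one, and sends $\mathbf y(\xi)$ to $\mathbf y(\Phi(\xi))$. The procedure is *universal* if such a training set and encoding can be computed in polynomial time from any network.

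**Lemma 2.** *If the procedure is universal, then* TERMINATION *is PSPACE-hard, and there are training sets of size polynomial in $n$ on which every run enters a cycle of length at least $2^n$.*

### 3.3 General Loss Functions

For $\tau=0$ we can go beyond (1). Call a family of convex functions $\ell_a:\mathbb R^{\mathcal Y}\to\mathbb R$, $a\in Y$, *admissible* if $\ell_b-\ell_a$ is nondecreasing in $f_a$ for all $a,b$. Labeled instances may be charged any finite convex losses, provided one of them is not minimized at $f=0$. The CLLP loss meets these requirements.

**Theorem 1.** *For $\tau=0$ and any admissible loss, the following are equivalent.*

1. *The procedure stops on every training set from every initialization.*
2. *Every training set has a labeling that a round leaves unchanged.*
3. *For all $a,b\in Y$, the function $\ell_a-\ell_b$ is constant on $\{f: f_a=f_b=\max_{u\in Y}f_u\}$.*
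4. *The descent property holds.*

*If they fail, the procedure is universal.*

**Corollary 1.** *Let $Y=\mathcal Y$ and $\tau=0$.*

*(a) Self-training with weighted cross-entropy $\omega_a(\log\sum_ue^{f_u}-f_a)$, $\omega_a>0$, always stops if and only if there are two classes or all weights are equal.*

*(b) Self-training with the softmax-margin loss $\log\sum_ue^{\Delta_{au}+f_u}-f_a$ of* [2] *always stops if and only if $\Delta$ is a multiple of the 0/1 loss.*

## 4 Optimization with a Switching Penalty

### 4.1 The Gain of a Label Change

From now on the loss is (1). For distinct $a,b\in Y$, define the *gain*
$$\begin{aligned}G_\tau(a,b)={}&C_1\max_{u\in Y}\big[\Delta_{bu}-\max(\Delta_{ab},\Delta_{au})-\tau\Delta_{ab}-\tau|\Delta_{ab}-\Delta_{au}|_+\big]\\&+C_2\Big|\max_{v\notin Y}[\Delta_{bv}-\Delta_{av}-\tau\Delta_{ab}]\Big|_+ .\end{aligned}\tag{4}$$

**Lemma 3.** *$G_\tau(a,b)$ is the maximum of $\ell_b(f)-\ell_a(f)$ over all $f$ for which $b$ maximizes $f_u-\tau\Delta_{au}$ on $Y$. It is attained at a rational $f$ for which $a$ is also a maximizer.*

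Gains are continuous and nonincreasing in $\tau$, and are nonpositive at $\tau=1$ by the triangle inequality. Let $\tau^*\in[0,1]$ be the least $\tau\ge0$ at which no directed cycle of candidates has positive total gain. It is the value of a linear program: minimize $\tau\ge0$ subject to $G_\tau(a,b)\le c_a-c_b$ for all $a\neq b$.

### 4.2 The Exact Threshold

**Theorem 2.** *If $\tau\ge\tau^*$, the procedure stops on every training set from every initialization. If $\tau<\tau^*$, it has runs that never stop, and* TERMINATION *is PSPACE-complete.*

A positive cycle does not immediately give a periodic run. Its label changes occur at different score vectors, and a retraining step that moves between them may lose more than the changes gain. The proof builds a ratchet from auxiliary instances, which guides the scores around the cycle while using only part of the gain.

**Corollary 2.** *The algorithm of* [6] *always stops if and only if*
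$$\Delta_{bu}\le\max(\Delta_{ab},\Delta_{au})\quad\text{and}\quad\Delta_{av}=\Delta_{bv}\qquad\text{for all }a,b,u\in Y,\ v\notin Y.$$
*Otherwise it is universal.*

The condition holds for the 0/1 loss with any candidate set. It also holds for the leaves of a taxonomy, with the height of the lowest common ancestor as loss, when the candidates are all the leaves below one node.

## 5 Sequence Labeling

### 5.1 Thresholds for Hamming Loss

**Corollary 3.** *For Hamming loss on sequences of at least two tokens, with candidates given token by token, the threshold is as follows.*

| Candidate sets | $\tau^*$ |
|---|---|
| One ambiguous token, with two candidates | $C_2/(2C_1+C_2)$ |
| One ambiguous token, with three or more candidates | $C_2/(C_1+C_2)$ |
| Two or more ambiguous tokens | $1$ |

### 5.2 The Chain Model

So far the joint features were arbitrary. In the first-order chain model, a sentence with token vectors $\phi_t$ gives the tag sequence $y$ the score
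$$\sum_t\langle u_{y_t},\phi_t\rangle+\sum_tA_{y_ty_{t+1}},$$
and $w=(u,A)$. Sentences may differ in length and in their candidate sets.

**Theorem 3.** *Consider the chain model with Hamming loss. For $\tau\ge1$ the procedure always stops. For $\tau<1$ it is universal, even with two tags, labeled sentences of length at most 2, and unlabeled sentences of length $2m+1$, where $m=\lfloor2\tau/(1-\tau)\rfloor+1$. On these training sets* TERMINATION *is PSPACE-complete.*

### 5.3 The Cost of the Safe Penalty

At the value $\tau=1$, even an overwhelming majority can lose the power to correct a single label.

**Proposition 1.** *Let $Y=\mathcal Y$ and $C_1\ge\max\Delta$, and let all instances be ambiguous with indicator features $\Psi_i(y)=e_y$. If $\tau\ge1$, no label ever changes. If $\tau<1$, and one instance has label $a$ while sufficiently many others all have label $b$, then one round changes $a$ to $b$.*

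## 6 Conclusion

In the settings studied here, self-training is guaranteed to stop only when it decreases its training objective, up to constants attached to the labels. For CLLP this gives an ultrametric condition and an exact damping threshold. If only termination is wanted, a simple safeguard is to accept a proposed label only when it strictly lowers that instance's loss.

These are worst-case results for exact training, so they are consistent with the fast convergence observed in [6]. Theorems 1 and 3 give cycles from every initialization, while Theorem 2 uses a chosen one. We leave open whether training sets without any fixed labeling exist for every metric and every $0<\tau<\tau^*$.

# Supplementary Material

Constants may depend on the loss, the metric, $Y$ and $\tau$, but not on the network being simulated.

## A Proofs of Lemmas 1 and 2

If $b$ maximizes $f_u-\tau\Delta_{au}$, then for all $u\in Y$,
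$$f_u-\tau\Delta_{bu}\le f_u-\tau\Delta_{au}+\tau\Delta_{ab}\le f_b.\tag{5}$$
So a second relabeling at the same scores changes nothing.

*Proof of Lemma 1.* Let $V(\mathbf y)$ be the minimum in (2) plus the sum of $c_{y_i}$ over ambiguous instances. If a round computes $w$ and moves from $\mathbf y$ to $\mathbf y'$, descent gives $V(\mathbf y')\le V(\mathbf y)$. In case of equality, $w$ is also the unique minimizer for $\mathbf y'$, and the procedure stops by (5). There are finitely many labelings, so $V$ cannot decrease forever. ∎

**Lemma 4.** *Given a network and a state, it is PSPACE-hard to distinguish two cases: the orbit reaches a fixed point with $\xi_1=+1$, or it reaches no fixed point and always has $\xi_1=-1$. Also, there are networks of size polynomial in $n$ all of whose cycles have length at least $2^n$.*

*Proof.* Compute a map $F$ on bit strings by a layered circuit of depth $D$ with AND, NOT and copy gates, and identify the output layer with the input layer. In this network, the input layer at time $t+D$ is $F$ of the input layer at time $t$. Taking $F$ to be increment modulo $2^n$ gives the second claim.

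For the first claim, let $F$ be the step map of a polynomial-space machine whose first bit signals acceptance. Let accepting configurations be fixed, and let every other step flip a spare bit. Start with the initial configuration $\zeta$ in the input layer, and give the inner layers their values on $\zeta$. The input layer at time $t$ is then $F^{\lceil t/D\rceil}(\zeta)$, so the two cases correspond to acceptance and non-acceptance. ∎

Lemma 2 follows by simulating these networks.

For the CLLP loss on label spaces of bounded size, (2) is a rational convex quadratic program of polynomial size. It can be solved exactly in polynomial time [5]. Running the procedure with a round counter therefore puts TERMINATION in PSPACE.

## B Proofs of Theorem 1 and Corollary 1

Assume condition 3, and let $b$ be a top-scoring candidate at $f$. Raising $f_a$ to $f_b$ does not decrease $\ell_b-\ell_a$, and reaches a set on which this difference equals $\ell_b(0)-\ell_a(0)$. So descent holds with $c_a=-\ell_a(0)$. Lemma 1 gives $4\Rightarrow1$, and $1\Rightarrow2$ is immediate. A universal procedure violates condition 2, by simulating $\xi\mapsto-\xi$. It remains to prove universality when condition 3 fails for some $a,b$.

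**A base point.** Let $\mathcal H=\{f:f_a=f_b\}$. Let $U\subseteq\mathcal H$ be the relatively open convex set on which all other candidates score strictly less than $a$. The function $\ell_b-\ell_a$ is locally Lipschitz and, by continuity, nonconstant on $U$. Hence its gradient along $\mathcal H$ is not zero almost everywhere. So there is $f^0\in U$ where the restrictions of $\ell_a$ and $\ell_b$ to $\mathcal H$ are differentiable with different gradients.

Choose $d\in\mathcal H$ along which their derivatives are $\alpha-1$ and $\alpha+1$ respectively, for some $\alpha$. Exchanging $a,b$ and negating $d$ if necessary, assume $\alpha\le0$. Encode $a$ by $\xi=+1$ and $b$ by $\xi=-1$. Every subgradient $v$ of the corresponding loss at $f^0$ satisfies
$$\langle v,d\rangle=\alpha-\xi.\tag{6}$$
Subdifferentials of finite convex functions are locally bounded and upper semicontinuous [12, §24]. Thus (6) holds up to an arbitrarily small error throughout a small neighborhood of $f^0$ in $\mathbb R^{\mathcal Y}$.

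Let $\ell^\circ$ be a loss for labeled instances, and $q$ a rational vector with $\ell^\circ(q)<\ell^\circ(0)$. The minimizer $\theta$ of $t^2/2+\ell^\circ(tq)$ is positive. Put $p=f^0/\theta$.

**The training set.** Write $w=Sx$, where $x=(x_0,\dots,x_n)$ and $S$ is an integer. Take $S^2$ labeled instances with loss $\ell^\circ$ and scores $x_0q$. Add $n+1$ ambiguous instances with scores
$$f^j=x_0p+\delta x_je_a+\Big(\sum_iW_{ij}x_i\Big)d\quad(1\le j\le n),$$
$$f^*=x_0(p+\delta e_a)+\Big(\sum_i\beta_i'x_i\Big)d,\qquad\beta_i'=\frac{\beta_i+\alpha\sum_jW_{ij}}{1-\alpha}.$$
Here $\delta>0$ is a small rational constant. To make the features rational, replace $p,d,\alpha$ by close rational constants, keeping $p,d\in\mathcal H$ and $\alpha\le0$. Note that $|\beta_i'|\le3$.

For any labeling, the objective is $S^2[\|x\|^2/2+\ell^\circ(x_0q)]$ plus the ambiguous losses. It is $S^2$-strongly convex, and has a subgradient of norm $O(n)$ at $(\theta,0,\dots,0)$. Its minimizer is therefore within $O(n/S^2)$ of that point, and the scores differ from their values there by $O(n^2/S^2)$.

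Take $S$ to be a large constant times $n$. Then all $n+1$ score vectors lie in any prescribed neighborhood of $f^0$, provided $\delta$ and the rounding errors are small. In particular, $a$ and $b$ are always the top two candidates.

**The dynamics.** We have $f^*_a-f^*_b=\delta x_0>0$ and $f^j_a-f^j_b=\delta x_j$. After one round, instance $*$ has label $a$ and the other labels encode some $\xi$. For such a labeling, stationarity in $x_i$ gives subgradients $v^j,v^*$ with
$$S^2x_i=-\delta v^i_a-\sum_jW_{ij}\langle v^j,d\rangle-\beta_i'\langle v^*,d\rangle.$$
By (6), the right side is close to
$$\sum_jW_{ij}(\xi_j-\alpha)+(1-\alpha)\beta_i'=(W\xi+\beta)_i.$$
Since $\sum_j|W_{ij}|+|\beta'_i|\le6$, the constants can be fixed independently of the network so that the error is less than 1. Then $\operatorname{sign}x_i=\Phi(\xi)_i$, and the training set simulates $\Phi$. ∎

*Proof of Corollary 1.* Both losses are admissible and invariant under shifts of $f$. Take $f_a=f_b=0\ge f_u$, and let the sums below run over $u\ne a,b$. For (a),
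$$\ell_a-\ell_b=(\omega_a-\omega_b)\log\Big(2+\sum e^{f_u}\Big).$$
This is constant exactly when $\omega_a=\omega_b$ or the sum is empty. For (b),
$$\ell_a-\ell_b=\log\frac{1+e^{\Delta_{ab}}+\sum e^{\Delta_{au}+f_u}}{1+e^{\Delta_{ab}}+\sum e^{\Delta_{bu}+f_u}}.$$
This tends to 0 as the other scores tend to $-\infty$, so it is constant exactly when $\Delta_{au}=\Delta_{bu}$ for all $u\neq a,b$. That holds for all pairs exactly when all nonzero distances are equal. ∎

## C Proofs of Lemma 3 and Corollaries 2 and 3

*Proof of Lemma 3.* Raising $f_a$ until $a$ is also a maximizer does not decrease $\ell_b-\ell_a$. After a shift, we may thus assume $f_a=0$, $f_b=\tau\Delta_{ab}$, and $f_u\le\tau\Delta_{au}$ on $Y$. The two terms of (1) now depend on disjoint sets of free coordinates.

Let $u$ attain the first maximum in $\ell_b$. The difference of the first terms, divided by $C_1$, is at most
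$$\Delta_{bu}+f_u-\tau\Delta_{ab}-\max\{\Delta_{au}+f_u,\ (1+\tau)\Delta_{ab}\}.$$
This is nondecreasing in $f_u$, and at $f_u=\tau\Delta_{au}$ it equals the first bracket of (4). For equality, choose $u$ to maximize that bracket, set $f_u=\tau\Delta_{au}$, and give the candidates outside $\{a,b,u\}$ very low scores.

For the second terms, $|r+s|_+-|r|_+\le|s|_+$ gives the upper bound. Setting $f_v=-\Delta_{av}$ for all $v\notin Y$ attains it. ∎

By Lemma 3, descent means $G_\tau(a,b)\le c_a-c_b$ for all $a\neq b$, which excludes positive cycles. Conversely, if there is no positive cycle, let $c_a$ be the largest gain of a walk starting at $a$. So descent holds exactly when $\tau\ge\tau^*$. With Lemma 1, this proves the first half of Theorem 2.

*Proof of Corollary 2.* At $\tau=0$ both terms of (4) are nonnegative, as $u=a$ shows for the first. So descent holds exactly when both vanish for all $a,b$, which is the stated condition. Apply Theorem 1. ∎

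*Proof of Corollary 3.* Let $\tau\le1$, and let $a,b\in Y$ differ at one token. If a second token is ambiguous, change $a$ there to obtain $u\in Y$. This gives $G_\tau(a,b)\ge C_1(1-\tau)$, and likewise for $(b,a)$. Hence $\tau^*=1$.

Otherwise, changing $a$ at another token gives a non-candidate, and the second term of (4) is $C_2(1-\tau)$. The first bracket is $-2\tau$ at $u=a$, is $-1-\tau$ at $u=b$, and is $-\tau$ at any third candidate. All gains are thus equal, and they vanish at the listed values. ∎

## D Proof of Theorem 2 below the Threshold

### D.1 Constraints from Labeled Instances

Call $x^*\in P$ a *$\gamma$-sharp minimizer* of $\mathcal L$ on $P$ if $\mathcal L(x)\ge\mathcal L(x^*)+\gamma\|x-x^*\|_1$ for all $x\in P$. All affine maps below are rational, and Lipschitz constants refer to the $\ell_1$ norm.

**Lemma 5.** *Let $P=\{x:q_j(x)\le0\ \forall j\}\subseteq[-1,1]^d$ be a nonempty polytope, with affine $q_j$ such that $\operatorname{dist}_1(x,P)\le\sum_j|q_j(x)|_+$. Let $\gamma>0$, let $h$ be an affine function, and let $f^1,\dots,f^N$ be affine score maps. Put*
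$$\mathcal L_{\mathbf y}(x)=h(x)+\sum_i\ell_{y_i}(f^i(x)).$$
*There is a training set with $N$ ambiguous instances such that, for every labeling $\mathbf y$, their trained scores are $f^i(x)$ for some $x\in P$. If $\mathcal L_{\mathbf y}$ has a $\gamma$-sharp minimizer on $P$, then $x$ is that point. The construction takes polynomial time when $1/\gamma$ and all coefficients have polynomial magnitude.*

*Proof.* Write $w=(x_0,x)/S$ with $\mu=S^{-2}<\min(\gamma,1)$, and multiply all constant terms by $x_0$ so that scores are linear in $w$.

Consider a labeled instance, and let $D$ be the largest distance from its label. If its label scores $Dt$ and all others score 0, its loss is $C_2D|1-t|_+$. Here $t$ may be any linear form in $(x_0,x)$. On the slice $x_0=1$ we can therefore add $|q(x)|_+$ to the objective for any affine $q$.

Add $|h+c|_+$, where the constant $c$ makes $h+c\ge0$ on $P$. Add the terms $|\Lambda q_j|_+$, where $\Lambda-1$ exceeds the Lipschitz constant in $x$ of the preceding losses under every labeling. Finally, add copies of three instances with $t=x_0,\ x_0,\ -x_0$. Up to the factor $C_2D$, each triple contributes
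$$2|1-x_0|_++|1+x_0|_+\ge2+|x_0-1|,$$
with equality at $x_0=1$.

For $\|z'\|_\infty\le1$ we have
$$\tfrac\mu2\|z\|^2\ge\tfrac\mu2\|z'\|^2-\mu\|z-z'\|_1.\tag{7}$$
All other losses are globally Lipschitz in $x_0$, so by (7) polynomially many triples force $x_0=1$. Again by (7), moving a point $x\notin P$ to a nearest point of $P$ lowers the objective. On $P$ the objective is $\mathcal L_{\mathbf y}+\mu\|x\|^2/2$ plus a constant, and (7) with $\mu<\gamma$ gives the claim about sharp minimizers. ∎

### D.2 A Loop of Score Vectors

Fix $\tau<\tau^*$, so $\tau<1$. Put $\sigma=(1+\tau)/2$.

**Lemma 6.** *There are rational score vectors $g_t$, candidates $b_t$ and rationals $\kappa_t$, indexed by $t\in\mathbb Z_Q$ with $Q\ge2$, such that:*

1. *At $g_t$, rule (3) sends both $b_{t-1}$ and $b_t$ to $b_t$.*
2. *Each of $\ell_{b_{t-1}},\ell_{b_t}$ has a subgradient $v$ at $g_t$ with $\langle v,g_t-g_{t-1}\rangle\le\kappa_t$.*
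3. *$\sum_t\kappa_t<0$.*

*Proof.* Take a cycle $(a_k)$ of total gain $\Gamma>0$, and let $f^k$ attain $G_\tau(a_k,a_{k+1})$ as in Lemma 3. Let $\delta>0$ be rational. By (5) and convexity, rule (3) keeps the label $a_k$ along the segment from $f^{k-1}+\delta e_{a_k}$ to $f^k+\delta e_{a_k}$. At the first point of the next segment, $f^k+\delta e_{a_{k+1}}$, it sends $a_k$ to $a_{k+1}$.

Subdivide each segment at the breakpoints of $\ell_{a_k}$, and list all endpoints in order, with label $a_k$. For a step within a segment, let $\kappa_t$ be the increment of $\ell_{a_k}$. The loss is affine on this step, so a subgradient at its midpoint is also one at $g_t$ and satisfies property 2. For a step between segments, Lipschitz continuity allows $\kappa_t=O(\delta)$. Then
$$\sum_t\kappa_t=\sum_k[\ell_{a_k}(f^k)-\ell_{a_k}(f^{k-1})]+O(\delta)=-\Gamma+O(\delta),$$
which is negative for small $\delta$. ∎

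### D.3 A Clock

Fix two candidates, called *on* and *off*, at distance $D$. A *switch* with affine signal $s$ is an ambiguous instance in which *on* scores $Ds$, *off* scores 0, and all other labels have a very negative constant score. On a bounded domain the other labels play no role.

Measure all losses, and the $\kappa_t$, in units of $C_1D$. A switch then has loss $|1-s|_+$ when on and $|1+s|_+$ when off. Rule (3) leaves it on if $s>\tau$ and off if $s<-\tau$, whichever of the two states it had.

Repeat each point of Lemma 6 in a block of $L\ge3$ consecutive positions. This gives $g(k),b(k)$ for $k\in\mathbb Z_p$, where $p=LQ$. Put $\epsilon=-\sum_t\kappa_t/p>0$, and choose heights with
$$H_{k-1}-H_k=\begin{cases}\epsilon+\kappa_t&\text{if $k$ is the first position of block }t,\\ \epsilon&\text{otherwise.}\end{cases}$$
These differences sum to zero, so such heights exist. Define $\psi$ on $\mathbb Z_p$ by
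$$\psi(-2)=2,\qquad\psi(-1)=\psi(0)=-\sigma,\qquad\psi(i)=2(3/2)^{i-1}\quad(1\le i\le p-3).$$

The *clock* has a variable $\lambda$ in the probability simplex on $\mathbb Z_p$. It consists of:

- $R=\lceil8/\epsilon\rceil$ *drivers*, which are ambiguous instances with scores $\sum_j\lambda_jg(j)$;
- the linear term $R\sum_j\lambda_jH_j$;
- for each $m\in\mathbb Z_p$, a switch with signal $s_m=-\sum_j\lambda_j\psi(m-j)$.

These switches form the ratchet. In *phase $k$*, the drivers have label $b(k)$, switches $k-1$ and $k$ are on, and the others are off.

**Lemma 7.** *For a large enough constant $L$, the clock's loss in phase $k-1$ has the 1-sharp minimizer $e_k$ on the simplex. Relabeling there gives phase $k$.*

*Proof.* At $e_k$ we have $s_{k-1}=s_k=\sigma$, and all other signals are at most $-2$. With Lemma 6(1), this gives the relabeling claim.

We bound the loss below by an affine function that agrees with it at $e_k$. The switches contribute at least
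$$(1-s_{k-2})+(1-s_{k-1})+(1+s_k),$$
with equality at $e_k$. At $e_{k-i}$ this expression is $3+r(i)$, where $r(i)=\psi(i-2)+\psi(i-1)-\psi(i)$. Directly,
$$r(0)=2,\qquad r(1)=-2-2\sigma,\qquad r(2)=-1-\sigma,$$
$$r(i)\ge\tfrac14\psi(i-2)=\tfrac12(3/2)^{i-3}\qquad(3\le i\le p-1).$$
The last bound is an equality for $i\le p-3$, and for the two remaining indices $r(i)\ge\psi(i-2)$. In particular, $r(i)-r(0)\ge-6$ for all $i$.

Let $k$ lie in block $t$. Linearize each driver's loss at $g_t$ with the subgradient $v$ of Lemma 6(2). From $e_k$ to $e_{k-i}$, the linearized drivers and the linear term together change by $RE(i)$, where
$$E(i)=H_{k-i}-H_k+\langle v,g(k-i)-g_t\rangle.$$

If $1\le i\le L$, position $k-i$ lies in block $t$ or $t-1$. In the first case $E(i)=i\epsilon$. In the second, $E(i)\ge i\epsilon+\kappa_t-\kappa_t$. So the total change is at least $R\epsilon-6\ge2$.

For every $i$ we have $|E(i)|\le B$ with $B$ independent of $L$, since heights differ by at most $2\sum_t|\kappa_t|$. If $L<i\le p-1$, the total change is therefore at least $\frac12(3/2)^{L-2}-2-RB$. As $R=O(L)$, this is at least 2 for large $L$.

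Hence the loss exceeds its value at $e_k$ by at least $2(1-\lambda_k)=\|\lambda-e_k\|_1$. ∎

### D.4 Computing with the Clock

Take a network $\Phi$ and initial state from Lemma 4. Add variables $z_{kj}$ for $k\in\mathbb Z_p$ and $1\le j\le n$, and let
$$P=\Big\{(\lambda,z):\lambda_k\ge0,\ \ -\lambda_k\le z_{kj}\le\lambda_k,\ \ \textstyle\sum_k\lambda_k\le1\Big\}.$$
These inequalities, multiplied by $2(n+1)$, satisfy the distance bound of Lemma 5. To see this, take the positive part of $\lambda$, scale it down if needed, and clip $z$.

Let $\lambda_*=1-\sum_k\lambda_k$, and let $P_0$ be the face $\lambda_*=0$. Let $x(k,\xi)\in P_0$ be the vertex with $\lambda=e_k$ and $z_k=\xi$.

**Data switches.** Put $\eta=(1-\tau)/(8n)$. For each $k,j$, add two switches $(k,j,\pm)$ with signals
$$\sigma(\lambda_k\pm z_{kj}-1)\pm\eta\sum_iW_{ij}z_{k+1,i}.$$
Also add the linear term $-2\eta\sum_{k,i}\beta_iz_{ki}$.

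On $P$, the $\eta$-term of each signal has magnitude less than $(1-\tau)/2$. So the signals stay in $(-1,1)$ and the losses are affine. Moreover, relabeling at $x(k,\xi)$ leaves exactly the data switches $(k,j,\xi_j)$ on. Call this labeling, with the clock in phase $k$, *state $(k,\xi)$*.

A pair $(k,j,\pm)$ with both switches off has total loss $2+2\sigma(\lambda_k-1)$. With only $(k,j,\xi_j)$ on, its loss is
$$2-2\xi_j\Big(\sigma z_{kj}+\eta\sum_iW_{ij}z_{k+1,i}\Big).$$
In state $(k-1,\xi)$, the data terms therefore sum to an affine function with coefficients $O(n)$, in which $z_{ki}$ has coefficient $-2\eta(W\xi+\beta)_i$.

On $P_0$, the coordinates other than $z_k$ are within $\ell_1$ distance $(n+2)(1-\lambda_k)$ of their values at $x(k,\Phi(\xi))$. So the data terms exceed their value at this vertex by at least
$$2\eta\|z_k-\Phi(\xi)\|_1-O(n^2)(1-\lambda_k).$$
Use $O(n^2)$ copies of the clock, all on the same $\lambda$. By Lemma 7, $x(k,\Phi(\xi))$ is then a $2\eta$-sharp minimizer on $P_0$.

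**Halting.** Let $\Lambda$ bound the Lipschitz constant of all terms so far under every labeling, and put $M=(n+1)(\Lambda+2)$. Add one more switch, the *latch*, and one more linear term:
$$s_*=-\sigma\sum_kz_{k1}-2M\lambda_*,\qquad h_*=-\sigma\sum_kz_{k1}-M\lambda_*.$$

While the latch is on, the two contribute $1+M\lambda_*$ on $P$. Every point of $P$ is within distance $\lambda_*$ of $P_0$, and $M\ge\Lambda+2\eta$. So $x(k,\Phi(\xi))$ is $2\eta$-sharp on all of $P$. At this vertex $s_*=-\sigma\Phi(\xi)_1$, so the latch turns off exactly when $\Phi(\xi)_1=+1$.

While the latch is off, its loss is nonnegative and vanishes at the origin. Since $\|x\|_1\le(n+1)\sum_k\lambda_k$ on $P$, we have
$$h_*(x)-h_*(0)\ge(\Lambda+1)\|x\|_1.$$
The origin is therefore a 1-sharp minimizer, whatever the other labels are. The latch stays off there, so the scores remain constant and the procedure stops by (5).

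All coefficients have polynomial magnitude. Apply Lemma 5 with $\gamma=2\eta$, and start in state $(0,\xi)$, where $\xi$ is the initial state, with the latch on. Each round advances the clock and performs one step of $\Phi$. The procedure stops if and only if the first node eventually becomes $+1$. Lemma 4 completes the proof of Theorem 2. ∎

## E Proofs of Theorem 3 and Proposition 1

For $\tau\ge1$, all gains are nonpositive for every candidate set. The proof of Lemma 1 then applies to each instance with $c=0$. Now let $\tau<1$.

**One sentence.** With tags $\pm$, emissions matter only through $\theta_t=\langle u_+-u_-,\phi_t\rangle$. Put $\kappa=(1+\tau)/2$. By the choice of $m$, there are rationals $\sigma>\tau$ and $\eta>0$ with
$$\sigma+2\eta<1,\qquad(\sigma+\eta)/m<(1-\tau)/2.$$
For $|s|\le\sigma$ and $|z|\le\eta$, consider an unlabeled sentence of length $2m+1$ with
$$\theta_t=\kappa+\frac{z-s}m\ \ (t\le m),\qquad\theta_{m+1}=s,\qquad\theta_t=-\kappa+\frac{z-s}m\ \ (t\ge m+2).$$
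The first $m$ values lie in $(\tau,1)$, and the last $m$ lie in $(-1,-\tau)$.

Suppose for now that the transition matrix is $A^*$, whose entries sum to zero and are equal except that $A^*_{-+}$ is lower by $4m+3$. A sequence containing $-+$ then never attains a maximum in (1) or (3). Denote the remaining sequence $+^k-^{2m+1-k}$ by $k$. We have $\Delta_{kk'}=|k-k'|$ and $f_k-f_{k-1}=\theta_k$.

From any current label, the expression in (3) changes by $\theta_k\pm\tau$ between $k-1$ and $k$. So the new label is $m$ or $m+1$. It is $m+1$ if $s=\sigma$, and $m$ if $s=-\sigma$.

Since all $|\theta_t|<1$, the maximum in (1) for these two labels is attained at $0$ or $2m+1$. With $c=m(1-\kappa)$, the two values are:

| Current label | Competitor $0$ | Competitor $2m+1$ |
|---|---|---|
| $m+1$ | $c+1-z$ | $c+z-s$ |
| $m$ | $c-z+s$ | $c+1+z$ |

Encode $m+1$ by $\xi=+1$ and $m$ by $\xi=-1$. As $\sigma+2\eta<1$, the loss is $C_1(c+1-\xi z)$. Thus the label is determined by $s$, while its effect on training depends only on $z$.

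**The network.** For $x\in[-1,1]^n$ and $\eta'=\eta/(3n)$, give sentence $j$ the parameters $s=\sigma x_j$ and $z=\eta'\sum_iW_{ij}x_i$. Let $h(x)=-C_1\eta'\langle\beta,x\rangle$. Under the labeling that encodes $\xi$,
$$\mathcal L(x)=\text{const}-C_1\eta'\langle W\xi+\beta,x\rangle.$$
This has the $C_1\eta'$-sharp minimizer $\Phi(\xi)$ on the cube. Also, relabeling at any point of the cube gives an encoded labeling.

**Enforcing the constraints.** We follow the proof of Lemma 5 with $u_+-u_-=(x_0,x)/S$. At the optimum $u_-=-u_+$, which only halves $\mu$. One-token sentences labeled $+$ have loss $C_2|1-\theta_1|_+$, so they supply all the labeled instances used there.

It remains to force $A=A^*$. For each ordered pair $y,y'\in\{\pm\}^2$ at Hamming distance 1, add a two-token sentence labeled $y$ whose emissions are multiples of $x_0$. Choose them so that, at $x_0=1$ and $A=A^*$, the label $y$ outscores $y'$ by exactly 1 and the other two labels by at least 2. The token at which $y,y'$ differ sets the first gap, and the other token sets the rest.

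Put $E=A-A^*$. At $x_0=1$, this sentence has loss at least $C_2|E_{y'}-E_y|_+$, and loss zero when $E=0$. The eight sentences together thus cost at least $C_2(\max E-\min E)$.

Adding a constant to $A$ changes no loss, so the optimal $A$ sums to zero, and hence $\max E-\min E\ge\|E\|_\infty$. The other losses are Lipschitz in $A$, and
$$\tfrac12\|A\|^2\ge\tfrac12\|A^*\|^2-\|A^*\|_1\|E\|_\infty.$$
So polynomially many copies force $A=A^*$ once $x_0=1$. Add the triples that force $x_0=1$ last, in sufficient number. The resulting training set simulates $\Phi$, and PSPACE-completeness follows from Section A. ∎

*Proof of Proposition 1.* Here $f=w$. Suppose $\tau\ge1$ and a current label $a$ changes. Then $f_b-f_a>\Delta_{ab}$ for some $b$. By the triangle inequality, $a$ attains the maximum in no instance's loss, so stationarity in $f_a$ gives $f_a\ge C_1$.

Stationarity also gives $\sum_uf_u=0$, so some $f_v<0$. This $v$ must attain the maximum in some loss $\ell_y$. Then $f_a\le\Delta_{yv}+f_v<\max\Delta\le C_1$, a contradiction.

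Now let $\tau<1$, with $K$ instances of label $b$. Comparing with the point $(-\Delta_{bu})_u$, where $\ell_b$ vanishes, shows that $\ell_b(f)=O(1/K)$ at the optimum. Hence $f_u\le f_b-\Delta_{bu}+O(1/K)$, and
$$f_u-\tau\Delta_{au}\le f_b-\tau\Delta_{ab}-(1-\tau)\Delta_{bu}+O(1/K).$$
For large $K$, rule (3) therefore sends $a$ to $b$. ∎
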